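\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumptions}[proposition]{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\F}{\mathscr{F}}
\newcommand{\post}{\mathrm{post}}

\title{A Short Convergence Proof for\\ Iterative Updating of Model Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a cheap surrogate replaces the forward map of a Bayesian inverse problem, the resulting error can be treated as noise whose distribution is repeatedly re-estimated from the current posterior. Calvetti, Dunlop, Somersalo and Stuart proved that, for linear Gaussian problems with small model error, the means and covariances produced in this way converge geometrically to a non-degenerate limit. We give a short algebraic proof of their theorem, with the same threshold and the same rates. The main observation is that a certain combination of the current mean, the current covariance and the exact posterior mean satisfies a homogeneous linear recursion. This identity replaces the perturbation analysis that makes up most of the original proof, and it gives a formula for the limiting mean.

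One further inequality shows that the convergence is geometric for model errors of any size, at an explicit rate which is attained in a scalar example.
\end{abstract}

\section{Introduction}

A surrogate forward model saves computation, but it biases the reconstruction unless its error is accounted for. The difficulty is circular: the model error depends on the unknown, and the estimate of the unknown depends on what is assumed about the model error. It is natural to alternate between the two estimates, and one then needs to know that the alternation settles down. The purpose of this article is to show that, for linear Gaussian problems, this follows from three elementary identities.

\subsection{Background}

The enhanced error model of Kaipio and Somersalo \cite{KS} computes the distribution of the model error from the prior. Calvetti, Dunlop, Somersalo and Stuart \cite{CDSS} studied the algorithm which recomputes it from each successive posterior. Subsequent work includes an approach through transport maps \cite{CTHH}, and an alternative in which the error statistics are chosen by optimization \cite{SH}.

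The main theorem of \cite{CDSS}, stated there as Propositions 3.2 and 3.3, is the geometric convergence of the algorithm in the linear Gaussian case. We know of no later proof of it. In the original argument the covariance update is shown to be a contraction by bounding its Fr\'echet derivative. The means take much longer, since they obey an inhomogeneous recursion with varying coefficients. One finds the rate at which the coefficients converge, bounds the means a priori, derives and solves a recursive inequality for their increments, deduces the Cauchy property, and passes to the limit in the recursion. A related Kalman iteration is analysed in \cite{HSS}, again by a contraction argument followed by a separate analysis of the means.

We borrow three ideas from filtering and control. The first is Joseph's form of the covariance update, together with its use as a Lyapunov identity \cite{BJ,AM}. The second is the well-known factorization of the difference of two Riccati updates; see, for example, \cite[Lemma 2.2]{DH}. The third comes from turnpike theory \cite{PZ,TZ}, where an optimality system is made homogeneous by subtracting the solution and multiplier of a static problem, and is then decoupled by a Riccati change of variables. What we add is that, for the present iteration, the static problem is the original inverse problem with the accurate model, and that the resulting change of variables is exact at every step.

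The covariance recursion can also be rewritten as the fixed point iteration for an equation $S+NS^{-1}N^*=Q$, whose convergence for matrices is classical \cite{AMT,GL}. Neither that theory nor any lemma of \cite{CDSS} is used below. Beyond elementary facts about bounded operators, we need only the contraction mapping principle.

\subsection{Our Contribution}

\begin{itemize}
\item We prove Propositions 3.2 and 3.3 of \cite{CDSS} in full, with the same constant $\beta$ and under weaker hypotheses. The steps listed above for the means are all replaced by the single identity \eqref{eq:key}, and no derivatives are taken.
\item The same identity gives the exact difference between the limiting mean and the true posterior mean.
\item In a supplement, on which the short proof does not depend, we remove the assumption that the model error is small. In \cite{CDSS} this is done only for the covariances, in finite dimensions, and without a rate.
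\end{itemize}

The large particle limits for nonlinear models, also studied in \cite{CDSS}, are a separate matter and are not considered here.

\subsection{Outline}

Section \ref{sec:form} recalls the algorithm and fixes notation. Section \ref{sec:main} contains the theorem and its complete proof. Model errors of arbitrary size are the subject of Section \ref{sec:large}, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:form}

We describe the two forward models in Subsection \ref{ssec:models} and the recursion for the means and covariances in Subsection \ref{ssec:alg}. Throughout, $X$ and $Y$ are real Hilbert spaces, all operators are bounded, and they carry the operator norm. We write $B\ge0$ if $B$ is self-adjoint and non-negative, and in that case put $|x|_B^2=\langle x,Bx\rangle$. We write $B>0$ if in addition $|x|_B>0$ for all $x\neq0$.

\subsection{The Accurate and Approximate Models}
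\label{ssec:models}

An unknown $u\in X$ with prior $\mathcal N(m_0,C_0)$ is observed through
\[
 b=A_\star u+\varepsilon\in Y,\qquad \varepsilon\sim\mathcal N(0,\Gamma).
\]
The accurate model $A_\star$ is to be replaced by an approximation $A$. As in \cite{CDSS}, the size of their difference is measured by a parameter $\delta\ge0$:
\[
 A_\star=A+D,\qquad D=\delta M .
\]
The posterior mean under the accurate model is
\begin{equation}\label{eq:post}
 m_\post=m_0+C_0A_\star^*v,\qquad
 v=(\Gamma+A_\star C_0A_\star^*)^{-1}(b-A_\star m_0).
\end{equation}
For our purposes \eqref{eq:post} may be read as the definition of two vectors. Applying $A_\star$ to the first formula gives
\begin{equation}\label{eq:res}
 b-A_\star m_\post=\Gamma v .
\end{equation}

\subsection{The Iterative Algorithm}
\label{ssec:alg}

Suppose that the current distribution of the unknown is $\mathcal N(x,B)$. The algorithm treats the term $Du$ in $b=Au+Du+\varepsilon$ as independent noise with law $\mathcal N(Dx,DBD^*)$, and conditions the prior on $b$. The covariance of the total noise, the covariance of the data and the gain are then
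\[
 R(B)=\Gamma+DBD^*,\qquad S(B)=R(B)+AC_0A^*,\qquad K(B)=C_0A^*S(B)^{-1},
\]
and the new covariance and mean are
\[
 \F(B)=C_0-K(B)AC_0,\qquad G(x,B)=m_0+K(B)(b-Am_0-Dx).
\]
Thus the object of study, here and in \cite{CDSS}, is the recursion
\[
 C_{\ell+1}=\F(C_\ell),\qquad m_{\ell+1}=G(m_\ell,C_\ell),\qquad \ell\ge0 .
\]

\section{The Linear Gaussian Convergence Theorem}
\label{sec:main}

In Subsection \ref{ssec:statement} we state the theorem as two propositions, one for the covariances and one for the means. In Subsection \ref{ssec:proof} we derive both from one lemma.

\subsection{Convergence of the Covariances and Means}
\label{ssec:statement}

\begin{assumptions}\label{ass}
\leavevmode
\begin{enumerate}[(i)]
\item The prior covariance satisfies $C_0>0$.
\item The noise covariance satisfies $\Gamma>0$ and has a bounded inverse.
\item The maps $A,M:X\to Y$ are linear and bounded.
\end{enumerate}
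\end{assumptions}

The setting of \cite{CDSS} is the special case in which $C_0$ is trace-class and $Y$ is finite dimensional.

Since $S(B)\ge\Gamma$, we have $\|K(B)\|\le\|C_0A^*\|\,\|\Gamma^{-1}\|$ for all $B\ge0$ and all $\delta$. Let $K_{\max}$ be the supremum of $\|K(B)\|$ over these $B$ and $\delta$, and let $\beta=K_{\max}\|M\|$, which is the constant of \cite{CDSS}. (If this product vanishes, take any $\beta>0$.) The operator $H(B)=K(B)D$ then satisfies
\begin{equation}\label{eq:H}
 \|H(B)\|\le\beta\delta\qquad\text{for all }B\ge0 .
\end{equation}

\begin{proposition}\label{prop:cov}
Under Assumptions \ref{ass}, suppose that $\beta\delta<1$. Then $\F$ has exactly one fixed point $C\ge0$, and $C>0$. It is stable, in that $\|\F(B)-C\|\le(\beta\delta)^2\|B-C\|$ for every $B\ge0$, and
\[
 \|C_\ell-C\|\le\alpha_1(\beta\delta)^{2\ell}\quad(\ell\ge1),\qquad \alpha_1=\|C_0\|.
\]
\end{proposition}

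\begin{proposition}\label{prop:mean}
Under the same hypotheses, $G(\,\cdot\,,C)$ has exactly one fixed point, namely
\begin{equation}\label{eq:limit}
 m=m_\post-CD^*v,
\end{equation}
and
\[
 \|m_\ell-m\|\le\alpha_2(\beta\delta)^{\ell}\quad(\ell\ge1),\qquad
 \alpha_2=\|C_0\|\bigl(\|A^*v\|+\|D^*v\|\bigr).
\]
\end{proposition}

\subsection{Proof of Convergence}
\label{ssec:proof}

To each covariance $B$ we attach the vector
\[
 h(B)=m_\post-BD^*v .
\]
The last identity of the following lemma says that the algorithm maps the family of Gaussians $\mathcal N(h(B),B)$ into itself, and acts linearly on the deviation of the mean from this family.

\begin{lemma}\label{lem:id}
Under Assumptions \ref{ass}, let $B,B'\ge0$, $x\in X$ and $y=K(B)^*x$. For every $\delta$ we have $0<\F(B)\le C_0$, and
\begin{align}
 \langle x,\F(B)x\rangle&=|x-A^*y|_{C_0}^2+|y|_{R(B)}^2,\label{eq:joseph}\\
 \F(B)-\F(B')&=H(B)\,(B-B')\,H(B')^*,\label{eq:diff}\\
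 G(x,B)-h(\F(B))&=-H(B)\bigl(x-h(B)\bigr).\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Since $S(B)y=AC_0x$, both sides of \eqref{eq:joseph} expand to $|x|_{C_0}^2-|y|_{S(B)}^2$. Hence the self-adjoint operator $\F(B)$ lies between $0$ and $C_0$. The right side of \eqref{eq:joseph} vanishes only if $y=0$ and $x=A^*y=0$, so $\F(B)>0$.

To obtain \eqref{eq:diff}, multiply
\[
 S(B')^{-1}-S(B)^{-1}=S(B)^{-1}D(B-B')D^*S(B')^{-1}
\]
by $C_0A^*$ on the left and by $AC_0$ on the right.

For \eqref{eq:key}, put $z=m_0+C_0D^*v$, which equals $m_\post-C_0A^*v$ by \eqref{eq:post}. Then \eqref{eq:res} gives
\[
 b-Az-Dh(B)=\Gamma v+AC_0A^*v+DBD^*v=S(B)v .
\]
By the definitions of $G$ and $\F$, therefore,
\[
 G(x,B)+\F(B)D^*v=z+K(B)(b-Az-Dx)=z+C_0A^*v-H(B)\bigl(x-h(B)\bigr).
\]
Subtracting $z+C_0A^*v=m_\post$ yields \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
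By the lemma, $\F$ maps the complete metric space $\{B\ge0\}$ into itself. By \eqref{eq:diff} and \eqref{eq:H} it is a contraction with constant $(\beta\delta)^2$. Its unique fixed point satisfies $0<C=\F(C)\le C_0$, so $\|C_0-C\|\le\|C_0\|$, and both estimates follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Let $m=h(C)$. By \eqref{eq:key} with $B=C$, the equation $G(x,C)=x$ reads $x-m=-H(C)(x-m)$. As $\|H(C)\|<1$, its only solution is $x=m$.

Now let $e_\ell=m_\ell-h(C_\ell)$. From \eqref{eq:post}, \eqref{eq:key} and the definition of $h$, respectively,
\begin{equation}\label{eq:err}
 e_0=-C_0A^*v,\qquad e_{\ell+1}=-H(C_\ell)e_\ell,\qquad m_\ell-m=e_\ell-(C_\ell-C)D^*v .
\end{equation}
Hence, by \eqref{eq:H} and Proposition \ref{prop:cov},
\[
 \|m_\ell-m\|\le(\beta\delta)^\ell\|C_0A^*v\|+(\beta\delta)^{2\ell}\|C_0\|\,\|D^*v\|
 \le\alpha_2(\beta\delta)^\ell. \qedhere
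\]
\end{proof}

The theorem of \cite{CDSS} is now proved.

\begin{remark}
It is pointed out in \cite{CDSS} that the limit of the iteration is not the true posterior. Equations \eqref{eq:res} and \eqref{eq:limit} give the discrepancy in the mean exactly:
\[
 m-m_\post=-C\,(A_\star-A)^*\,\Gamma^{-1}(b-A_\star m_\post).
\]
Since $C>0$, the limiting mean is exact if and only if the weighted residual $\Gamma^{-1}(b-A_\star m_\post)$ is orthogonal to the range of $A_\star-A$.
\end{remark}

\section{The Case of Large Model Error}
\label{sec:large}

Smallness of $\delta$ was used above only to make products of the operators $H(B)$ decay. In Subsection \ref{ssec:all} we show that, along an orbit of $\F$, they always do. In Subsection \ref{ssec:sharp} we show that the rate obtained is attained.

\subsection{Convergence Without a Smallness Condition}
\label{ssec:all}

Define
\[
 \sigma=\|\Gamma^{-1/2}DC_0^{1/2}\|,\qquad
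 \rho=\frac{\sigma}{1+\sqrt{1+\sigma^2}}<1,\qquad
 \lambda_\ell=\|\Gamma^{-1/2}D\|\,\|C_0\|^{1/2}\rho^{\ell-1},
\]
with the convention $0^0=1$. The number $\sigma$ compares the prior spread of the model error with that of the noise, and $\rho$ satisfies $(1-\rho^2)\sigma=2\rho$.

\begin{proposition}\label{prop:all}
Under Assumptions \ref{ass}, let $\delta\ge0$ be arbitrary. Then $\F$ has exactly one fixed point $C\ge0$, we have $C>0$, and the vector $m$ in \eqref{eq:limit} is the only fixed point of $G(\,\cdot\,,C)$. The covariances satisfy $C_{\ell+1}\le C_\ell$, and for $\ell\ge1$,
\[
 \|C_\ell-C\|\le\lambda_\ell^2\|C_0\|,\qquad
 \|m_\ell-m\|\le\lambda_\ell\|C_0A^*v\|+\lambda_\ell^2\|C_0\|\,\|D^*v\| .
\]
\end{proposition}

This includes the finite dimensional result \cite[Proposition 3.5]{CDSS}. In its proof the following lemma takes the place of \eqref{eq:H}.

\begin{lemma}\label{lem:prod}
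Under Assumptions \ref{ass}, let $B\ge0$, $B_j=\F^j(B)$ and $P_\ell(B)=H(B_{\ell-1})\cdots H(B_0)$. Then $\|P_\ell(B)\|\le\lambda_\ell$ for all $\ell\ge1$.
\end{lemma}

\begin{proof}
We claim that, for all $B\ge0$ and $w\in Y$,
\begin{equation}\label{eq:step}
 |K(B)^*D^*w|_{R(B)}\le\rho\,|w|_{R(\F(B))}.
\end{equation}
Put $x=D^*w$, $y=K(B)^*x$, $E=|x|_{\F(B)}^2$ and $p=|x-A^*y|_{C_0}$. Since $\F(B)x=C_0(x-A^*y)$, the Cauchy--Schwarz inequality gives $E\le|x|_{C_0}\,p\le\sigma|w|_\Gamma\,p$. Thus
\[
 (1-\rho^2)E\le2\rho|w|_\Gamma\,p\le p^2+\rho^2|w|_\Gamma^2 .
\]
Together with \eqref{eq:joseph}, this gives $|y|_{R(B)}^2=E-p^2\le\rho^2(E+|w|_\Gamma^2)$, which is \eqref{eq:step}.

Now take any $x\in X$. Put $y_{\ell-1}=K(B_{\ell-1})^*x$ and $y_j=K(B_j)^*D^*y_{j+1}$ for $0\le j\le\ell-2$, so that $P_\ell(B)^*x=D^*y_0$. By \eqref{eq:step}, \eqref{eq:joseph} and $B_\ell\le C_0$,
\[
 |y_0|_\Gamma\le|y_0|_{R(B_0)}\le\rho^{\ell-1}|y_{\ell-1}|_{R(B_{\ell-1})}
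 \le\rho^{\ell-1}|x|_{B_\ell}\le\rho^{\ell-1}\|C_0\|^{1/2}\|x\| .
\]
Finally, $\|D^*y_0\|\le\|\Gamma^{-1/2}D\|\,|y_0|_\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Iterating \eqref{eq:diff} gives
\[
 \F^\ell(B)-\F^\ell(B')=P_\ell(B)(B-B')P_\ell(B')^*,
\]
so $\F^\ell$ has Lipschitz constant at most $\lambda_\ell^2$. Some power of $\F$ is therefore a contraction, with a unique fixed point $C$. That power fixes $\F(C)$ as well as every fixed point of $\F$, so $C$ is the unique fixed point of $\F$. As before $0<C\le C_0$, and the estimate for $C_\ell$ follows. Inversion reverses the order of positive invertible operators, so $\F$ preserves order, and $C_1\le C_0$ implies $C_{\ell+1}\le C_\ell$.

Since $H(C)^\ell=P_\ell(C)\to0$, the equation $x-m=-H(C)(x-m)$ again has only the solution $x=m$. The relations \eqref{eq:err} still hold. They give $e_\ell=(-1)^\ell P_\ell(C_0)e_0$, and hence the estimate for $m_\ell$.
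\end{proof}

\subsection{Sharpness of the Rate}
\label{ssec:sharp}

The next example shows that $\rho$ cannot be replaced by a smaller function of $\sigma$.

\begin{example}
Given $\sigma>0$, let $a=\sqrt{1+\sigma^2}$, and take $X=Y=\mathbb R$, $C_0=\Gamma=1$, $A=a$, $D=\sigma$, $m_0=0$ and $b=1$. For $C=1/(1+a)$ we find $S(C)=a^2+a$, so that $\F(C)=C$ and $H(C)=\sigma/(1+a)=\rho$. Here $C_0\ne C$, $e_0\neq0$ and $H$ never vanishes. By \eqref{eq:diff} and \eqref{eq:err},
\[
 \frac{C_{\ell+1}-C}{C_\ell-C}\to\rho^2,\qquad \frac{e_{\ell+1}}{e_\ell}\to-\rho .
\]
Consequently $|C_\ell-C|^{1/\ell}\to\rho^2$ and, by the last relation in \eqref{eq:err}, $|m_\ell-m|^{1/\ell}\to\rho$.
\end{example}

\section{Conclusions}
\label{sec:conc}

In the linear Gaussian case, one family of operators $H(B)$ governs the whole iteration. It acts on both sides of the covariance error, and on one side of the corrected mean error $m_\ell+C_\ell D^*v-m_\post$. The two rates in the theorem of \cite{CDSS} and the value of the limiting mean can be read off from this structure. A bound on products of these operators then gives convergence for any size of model error. The argument relies on linearity and Gaussianity, and does not address convergence for nonlinear models.

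\end{document}
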